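# ADMISSIBILITY FOR NORMAL MEANS IS NOT DETERMINED BY THE SIZE OF THE VARIANCE PRIOR

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,\tau^{-1}I_p)$ and $W\sim\tau^{-1}\chi^2_m$ be independent, and let $\theta$ be estimated under the loss $\tau\|\delta-\theta\|^2$. Give $\theta$ a proper density $g$ and, independently, give the precision $\tau$ a possibly improper prior $\Pi$. The admissibility theorem of Brown and Han then requires $\int\tau^{-1}\Pi(d\tau)<\infty$. We study how far this can be relaxed. Suppose $g$ is positive, smooth and rapidly decreasing, and the derivatives of $\log g$ grow at most polynomially; the normal density is an example. For all $p,m\ge1$ we prove: 1. Every power prior $\tau^a d\tau$, $a>-1$, gives an admissible estimator. 2. If $a>0$, discretizing this prior on any geometric grid gives an inadmissible estimator, and so do certain arbitrarily small oscillations of its density. 3. With masses $\tau_j^{a+1}(1+|j|)^b$ on a geometric grid $\{\tau_j\}$, $a>-1$, the estimator is admissible if and only if $a<0$, or $a=0$ and $b\le1$. Thus the flat prior on the precision is the last power prior whose admissibility follows from its order of magnitude. For these independent priors the weight $\tau^{-1}$ of Brown and Han can be divided by $\log^2(e+\tau)$, but by no higher power of the logarithm.

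*AMS subject classifications:* 62C15, 62C10.
*Keywords and phrases:* admissibility, generalized Bayes estimator, unknown variance, improper prior, Blyth's method, complete monotonicity.

## 1. Introduction

Admissibility is often used to decide whether an improper prior is too diffuse, and priors on the boundary of admissibility have been recommended as defaults (Berger 1985). This practice presumes that priors of the same size behave alike. We show that the presumption fails for the prior on an unknown normal variance, and we locate the point at which it begins to fail.

Our starting point is Theorem 1 of Brown & Han [B-H]. It proves admissibility under integral conditions in which the prior is weighted by the variance $\sigma^2=1/\tau$. We ask whether a smaller weight would do. The question is already nontrivial when $\theta$ has a proper prior independent of $\tau$, so that the tail in $\theta$ is not at issue. We work in that setting.

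### 1.1. Background

When the variance is known, Brown (1971) showed that, under a boundedness assumption, a generalized Bayes estimator is admissible exactly when an associated diffusion is recurrent. Recurrence is unaffected if the prior is multiplied by a function bounded away from zero and infinity. Brown & Hwang (1982) gave simple sufficient conditions on the prior, and B-H extended them to unknown variance.

Later work on unknown variance concentrates on scale equivariant estimators. Maruyama & Strawderman [M-S] (2017) found a sharp boundary for improvements detectable by the unbiased estimate of risk. There, inadmissibility comes from too little shrinkage at large $\|x\|$ in dimension $p\ge3$. M-S (2020) proved admissibility within the equivariant class for the invariant prior $d\tau/\tau$, and noted that their results decide nothing for other powers of $\tau$. M-S (2021, 2023) proved admissibility among all estimators for $d\tau/\tau$ combined with certain normal scale mixtures for $\sqrt\tau\,\theta$.

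We know of no earlier inadmissible generalized Bayes estimator in this problem whose prior on $\theta$ is proper, smooth and independent of $\tau$. Nor do we know of an admissibility result for such priors on $\theta$ that allows arbitrarily fast polynomial growth in $\tau$.

### 1.2. Outline and Contributions

There are three results, each valid for all $p,m\ge1$ under conditions on $g$ stated in Section 3.

- We construct dominating estimators when $\tau^a d\tau$, $a>0$, is discretized on a geometric grid or given a suitable log-periodic oscillation (Theorem 1). The gain in risk is at least a constant times $\sigma^2$, for $\sigma\le1$ and $\theta$ in any prescribed compact set. On a grid the construction also reaches the logarithmic boundary at $a=0$.
- We prove that the unperturbed prior $\tau^a d\tau$ gives an admissible estimator for every $a>-1$ (Theorem 2). Together with Theorem 1, this shows that no criterion based on the order of magnitude of the prior can characterize admissibility.
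- We complement the lower bound with a growth condition for admissibility (Theorem 3). This gives a necessary and sufficient condition for a family of grid priors and identifies the best logarithmic improvement of the B-H weight.

Several tools are borrowed. Admissibility is proved by the method of Blyth (1951). The covariance inequality behind Theorem 3 is of the kind used by James & Stein (1961), Eaton (1992) and M-S (2021), and the last of these also uses a cutoff in $\log\tau$. Our risk identity combines the integrations by parts of Stein (1981) and Efron & Morris (1976). Improvements that are not certified pointwise by the unbiased estimate of risk appear in Brown (1988) and Shao & Strawderman (1994). That a zero of a Laplace transform obstructs its fractional powers is classical (Lukacs 1970).

Section 2 fixes notation, Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

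## 2. Definition and Notation

Let $X\sim N_p(\theta,\tau^{-1}I_p)$ and $W\sim\tau^{-1}\chi_m^2$ be independent; B-H write $\eta^2$ for $\tau$. Put $Y=W/2$, which has density $\tau^{m/2}y^{m/2-1}e^{-\tau y}/\Gamma(m/2)$. The risk of an estimator $\delta$ is $R(\theta,\tau,\delta)=\tau E\|\delta-\theta\|^2$.

**Definition 1.** *An estimator is admissible if no estimator has risk at most as large at every $(\theta,\tau)$ and strictly smaller at some $(\theta,\tau)$.*

Let $\varphi_\tau$ be the $N_p(0,\tau^{-1}I_p)$ density. For a prior measure $G$ define

$$M_G(x,y)=\int\varphi_\tau(x-\theta)\,\tau^{m/2}e^{-\tau y}\,G(d\theta,d\tau),\qquad N_G=-\partial_yM_G .$$

The generalized Bayes estimator is

$$\delta_G=x+\nabla_xM_G/N_G. \tag{1}$$

If $G$ is finite, the Bayes risk of an estimator $\delta$ exceeds that of $\delta_G$ by

$$\Delta(\delta,G)=\frac1{\Gamma(m/2)}\iint\|\delta-\delta_G\|^2N_G\,y^{m/2-1}\,dx\,dy. \tag{2}$$

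We study priors

$$G(d\theta,d\tau)=g(\theta)\,d\theta\;\Pi(d\tau),$$

where $g$ is a probability density and $\Pi\neq0$ is a measure with $\Pi((0,T])$ finite and of polynomial growth in $T$. For this prior we write $M$, $N$ and $\delta_\Pi$, and we set $g_\tau=g*\varphi_\tau$.

Throughout, $\langle x\rangle=1+\|x\|$, and $C,c$ are positive constants that may change from line to line. For a prior with exponent $a$ we put

$$\alpha=m/2+a+1 .$$

**Remark 1.** Theorem 1 of B-H concerns prior densities $g(\theta;\tau)\pi(\tau)$. With their Lemma 2, it gives admissibility if the prior is finite on bounded sets and

$$\int_{\|\theta\|>1}\!\int\frac1\tau\,\frac{g\,\pi}{\|\theta\|^2\log^2(\|\theta\|\vee2)}\,d\tau\,d\theta<\infty,\qquad \iint\frac1\tau\,\frac{\|\nabla_\theta g\|^2}{g}\,\pi\,d\tau\,d\theta<\infty. \tag{3}$$

For an independent prior with $g>0$ of finite Fisher information, each condition in (3) is equivalent to $\int\tau^{-1}\pi(\tau)\,d\tau<\infty$.

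## 3. Main Results

We use three conditions on the probability density $g$.

**Condition A.** *$g$ is positive, locally Lipschitz, and tends to zero at infinity.*

**Condition B.** *$g$ is positive, continuously differentiable, and $\int\|\nabla g\|^3g^{-2}\,d\theta<\infty$.*

**Condition C.** *$g$ is positive and $C^\infty$, $g(\theta)=O(\langle\theta\rangle^{-K})$ for every $K$, and each derivative of $\log g$ grows at most polynomially.*

Condition C implies the other two. Normal densities and products of logistic densities satisfy Condition C. Student densities satisfy Conditions A and B.

### 3.1. Inadmissibility Theorem

For $a>-1$, consider the grid prior

$$\Pi=\sum_{j\in\mathbb Z}(1+|j|)^b\rho^{(a+1)j}\,\mathrm{Dirac}(\rho^j),\qquad \rho>1,\ b\in\mathbb R, \tag{4}$$

and the oscillating prior

$$\Pi(d\tau)=\tau^a\{1+\kappa\cos(\omega\log\tau)\}\,d\tau,\qquad 0<\kappa<1,\ \omega>0. \tag{5}$$

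When $b=0$, (4) is proportional to the prior obtained from $\tau^a d\tau$ by moving the mass of each interval $[\rho^j,\rho^{j+1})$ to its left endpoint.

**Theorem 1.** *Suppose $g$ satisfies Condition A. Then $\delta_\Pi$ is inadmissible in each of the following cases.*

*(i) $\Pi$ is given by (4), and either $a>0$, or $a=0$ and $b>1$.*

*(ii) $\Pi$ is given by (5), $a>0$, and*

$$\kappa\,|\Gamma(\alpha+i\omega)|\cosh(\pi\omega/2)>\Gamma(\alpha). \tag{6}$$

*In case (ii), and in case (i) with $a>0$ and $b=0$, for any compact set of values of $\theta$ there is a dominating estimator whose gain in risk is at least $c/\tau$ on that set for all $\tau\ge1$.*

By Stirling's formula, the left side of (6) grows like $\omega^{\alpha-1/2}$. Hence (6) holds for any $\kappa$ once $\omega$ is large.

**Remark 2.** Atoms are not essential in case (i). The conclusion persists if the atoms with $j<0$ are deleted and each remaining atom is spread uniformly over $[\rho^j,\rho^j+1]$. This gives a prior density, as in the model of B-H.

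### 3.2. Admissibility Theorems

**Theorem 2.** *Suppose $g$ satisfies Condition C and $\Pi(d\tau)=\tau^a d\tau$ with $a>-1$. Then $\delta_\Pi$ is admissible.*

**Theorem 3.** *Suppose $g$ satisfies Condition B and*

$$\int_{(0,T]}\frac{\Pi(d\tau)}{1+\tau}=O(\log^2T)\qquad(T\to\infty). \tag{7}$$

*Then $\delta_\Pi$ is admissible.*

### 3.3. Sharpness

**Corollary 1.** *Under Conditions A and B, the grid prior (4) gives an admissible estimator if and only if $a<0$, or $a=0$ and $b\le1$.*

**Corollary 2.** *Assume Condition C. If $-1<a\le0$, every density for $\tau$ lying between two positive multiples of $\tau^a$ gives an admissible estimator. If $a>0$, then $\tau^a$ gives an admissible estimator, but for every $\kappa\in(0,1)$ some analytic density between $(1-\kappa)\tau^a$ and $(1+\kappa)\tau^a$ gives an inadmissible one.*

**Corollary 3.** *Replace the weight $1/\tau$ in (3) by $1/\{\tau\log^d(e+\tau)\}$. If $d\le2$, the resulting conditions imply admissibility for independent priors satisfying Condition B. If $d>2$, they do not, for any $p,m\ge1$, even when $g$ is normal.*

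**Remark 3.** We do not characterize admissibility for arbitrary $\Pi$. Theorem 2 uses the light tails in Condition C and makes no claim for Student priors.

## 4. Examples

### 4.1. Prior Selection

Take $\theta\sim N_p(0,I_p)$ and $a>-1$. The results give the following table.

| Prior on $\tau$ | $\delta_\Pi$ is admissible |
|---|---|
| $\tau^a\,d\tau$ | for every $a$ |
| $\tau^a(2+\cos\log\tau)\,d\tau$, with $m\ge4$ | if and only if $a\le0$ |
| masses $\rho^{(a+1)j}$ at $\rho^j$, any $\rho>1$ | if and only if $a\le0$ |

For the second row we check (6) with $\kappa=1/2$ and $\omega=1$. The ratio

$$|\Gamma(\alpha+i)|/\Gamma(\alpha)=\prod_{n\ge0}\{1+(\alpha+n)^{-2}\}^{-1/2}$$

increases with $\alpha$. At $\alpha=3$, the squared ratio of the two sides of (6) is $5\pi\coth(\pi/2)/16>1.07$. Finally, $m\ge4$ and $a>0$ imply $\alpha>3$.

The scale factor $\sigma^{-p-1}d\sigma$ of Jeffreys' rule corresponds to $a=p/2-1$. Combined with the normal prior on $\theta$, it gives an admissible estimator in every dimension. For $p\ge3$, none of its geometric discretizations does, however fine the grid.

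### 4.2. Why the Fine Structure Matters

The following heuristic is not used in the proofs, but it explains their form. By (1), the estimator depends only on the level sets of $M$, so $M^\gamma$ defines the same estimator as $M$. For small $y$ we have $M\approx g(x)L(y)$, where $L$ is a Laplace transform determined by $\Pi$.

For a power prior, $L^\gamma$ is again a Laplace transform. When $0<\gamma<1$ it belongs to a prior with less mass at large $\tau$. The estimator is therefore nearly Bayes for priors much smaller than the one that defined it.

For the priors of Theorem 1, $L$ has complex zeros and these fractional powers are unavailable. The excess mass at large $\tau$ can then be converted into a gain in risk.

## 5. Proofs

We first record two estimates. Since $g$ has positive mass in the unit ball, $g_\tau(x)\ge c\,\tau^{p/2}e^{-\tau\langle x\rangle^2/2}$. Let $N_0$ be the contribution of $\tau<1$ to $N$. For the priors (4), (5) and $\tau^a d\tau$, the values of $\tau$ of order $(\langle x\rangle^2+y)^{-1}$ give

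$$N\ge N_0\ge c\,(\langle x\rangle^2+y)^{-C}. \tag{8}$$

Next, let $\mathbb E$ denote expectation over $\tau$ under the law $N^{-1}\tau^{m/2+1}g_\tau(x)e^{-\tau y}\Pi(d\tau)$. Then

$$\delta_\Pi=x+\mathbb E\,V_\tau,\qquad V_\tau=E[\theta-x\mid x,\tau]. \tag{9}$$

Jensen's inequality applied to $\exp(\tau\|\theta-x\|^2/2)$ gives $\|V_\tau\|\le\langle x\rangle+C\tau^{-1/2}$. Also $\mathbb E\tau^{-1/2}\le1+C/N$. By (8), the estimators in Theorem 1 grow at most polynomially in $(x,y)$, so they have finite risk.

Three lemmas precede the proof of Theorem 1.

**Lemma 1.** *Let $\delta_\Pi$ have finite risk. Let $\phi(x,y)$ be measurable with bounded support, Lipschitz in $x_1$ and $C^1$ in $y$, and suppose $|\phi|+|\partial_{x_1}\phi|+y|\partial_y\phi|\le Cy^{1+m/2}$. Obtain $\delta'$ by adding $y^{1-m/2}\partial_y\phi$ to the first coordinate of $\delta_\Pi$. Then*

$$R(\theta,\tau,\delta')-R(\theta,\tau,\delta_\Pi)=\frac{\tau^{m/2+1}}{\Gamma(m/2)}\,E\int_0^\infty S(X,y)e^{-\tau y}\,dy,$$

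*where*

$$S=2\Big(\partial_{x_1}\phi+\frac{\partial_{x_1}M}{N}\,\partial_y\phi\Big)+y^{1-m/2}(\partial_y\phi)^2 .$$

**Proof of Lemma 1:** Expand the square in the loss. Only the term containing $X_1-\theta_1$ needs to be transformed. For that term use $\int\partial_y\phi\,e^{-\tau y}dy=\tau\int\phi\,e^{-\tau y}dy$, followed by Stein's identity $\tau E[(X_1-\theta_1)\phi]=E\,\partial_{x_1}\phi$. ∎

In case (i) of Theorem 1, let $\nu$ put unit mass at each $\rho^j$, $j\in\mathbb Z$. In case (ii), put

$$\nu(d\tau)=\{1+\kappa\cos(\omega\log\tau)\}\,d\tau/\tau,\qquad \rho=e^{2\pi/\omega},\qquad b=0 .$$

In both cases $\alpha\ge3/2$. Let $r=\log\rho$ and

$$L(y)=\int\tau^\alpha e^{-\tau y}\nu(d\tau),\qquad J_\gamma=-L'L^{\gamma-1}.$$

The function $L$ is holomorphic on $\operatorname{Re}y>0$, and $L(\rho y)=\rho^{-\alpha}L(y)$.

A function $J$ on $(0,\infty)$ is completely monotone if $(-1)^nJ^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem (Widder 1941), this holds exactly when $J$ is the Laplace transform of a positive measure on $[0,\infty)$.

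**Lemma 2.** *In both cases $L$ has a zero in $\operatorname{Re}y>0$, and $J_\gamma$ is not completely monotone for any $\gamma<1$.*

**Proof of Lemma 2:** In case (ii), for a real constant $\vartheta$,

$$L(e^{-s})=e^{\alpha s}\{\Gamma(\alpha)+\kappa|\Gamma(\alpha+i\omega)|\cos(\omega s+\vartheta)\}.$$

The zeros are simple, because $\kappa|\Gamma(\alpha+i\omega)|<\Gamma(\alpha)$. By (6) they lie in $|\operatorname{Im}s|<\pi/2$.

In case (i), suppose that $L$ has no zero. Any sequence of vertical translates of $L$ has a subsequence converging locally uniformly to $\sum_jc_j\rho^{\alpha j}e^{-\rho^jy}$, with $|c_j|=1$. This limit is not identically zero, so by Hurwitz's theorem it has no zero. Hence $|L|\ge c$ on the strip $1\le\operatorname{Re}y\le\rho$, and by scaling $|L(y)|\ge c(\operatorname{Re}y)^{-\alpha}$ throughout the half-plane. Thus $1/L$ tends to zero on the imaginary axis. The reflection principle gives $1/L\equiv0$, which is absurd.

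Now suppose $J_\gamma$ is completely monotone, and hence holomorphic on the half-plane. The identity $J_\gamma'/J_\gamma=L''/L'+(\gamma-1)L'/L$ holds there. Taking residues at a zero of $L$ of multiplicity $k$ shows that $k\gamma-1$ is a nonnegative integer. So $\gamma=n/k$ with $1\le n<k$. This is impossible in case (ii), where $k=1$.

In case (i), $L^\gamma=\gamma\int_y^\infty J_\gamma$ is the Laplace transform of a positive measure $\mu$ with $\mu^{*k}=(\tau^\alpha\nu)^{*n}$. By scaling, the support of $\mu$ is invariant under multiplication by $\rho$, and it contains some $c\in(0,1]$. Choose an integer $h$ with $\rho^h\ge3$.

The sums of $k$ distinct numbers among $c\rho^{-h},\dots,c\rho^{-hl}$ are $\binom lk$ points of $\operatorname{supp}\mu^{*k}\cap[0,1]$, at mutual distances at least $c\rho^{-hl}/2$. On the other hand, the points of $\operatorname{supp}(\tau^\alpha\nu)^{*n}\cap[0,1]$ are sums of $n$ elements of $\{0,1,\rho^{-1},\rho^{-2},\dots\}$. They can be covered by $O(l^n)$ intervals of length $c\rho^{-hl}/4$. Since $n<k$, this is a contradiction for large $l$. ∎

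From now on write $y=e^{-s}$. Call a real $C^1$ function $f(s)$ a *test* if $f$ and $f'$ are $O(e^{-K|s|})$ for every $K$, and

$$\hat f(\tau):=\int_0^\infty f(-\log y)\,e^{-\tau y}\,dy\ge0\qquad\text{for all }\tau>0 .$$

Translates and nonnegative combinations of tests are tests.

Let $\ell(s)=\log\{L(e^{-s})/L(1)\}$. Its derivative is positive and $r$-periodic. Let $\psi$ be the inverse function of $\ell$, and define

$$I(f,\gamma)=\int e^{\gamma z}f(\psi(z))\,dz=L(1)^{-\gamma}\int_0^\infty f(-\log y)J_\gamma(y)\,dy .$$

**Lemma 3.**

*(a) For every $\gamma<1$ there is a test $f$ with $I(f,\gamma)<0$.*

*(b) In case (i) there is a test $f^0$ with $\hat f^0(\rho^j)=0$ for all $j\in\mathbb Z$, $I(f^0,1)=0$ and $\partial_\gamma I(f^0,1)>0$.*

*(c) For any test $f$ and all large $j$ there are tests $f_{[j]}$, supported in $|s|\le\log j$, with $\|f_{[j]}-f\|_{C^1}=O(j^{-K})$ for every $K$.*

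**Proof of Lemma 3:** (a) By Lemma 2, $(-1)^nJ_\gamma^{(n)}<0$ on some interval. Let $\chi(y)\ge0$ be a smooth bump in that interval, and put $f(-\log y)=\chi^{(n)}(y)$. Then $\hat f(\tau)=\tau^n\int\chi e^{-\tau y}dy\ge0$. Integration by parts gives $I(f,\gamma)<0$.

(b) Put $\omega=2\pi/r$ and write $\tilde h(\xi)=\int h(s)e^{-i\xi s}ds$. Let $H(v)=\exp\{(\alpha+1)v-e^v\}$, so that $\tilde H(\xi)=\Gamma(\alpha+1-i\xi)$. If $f=e^{-\alpha s}h$, then

$$\hat f(e^v)=e^{-(\alpha+1)v}(h*H)(v).$$

Let $B>0$ be the convolution of the standard normal density with the indicator of $[0,r]$. Then $\tilde B(0)=r$, and $\tilde B(n\omega)=0$ for integers $n\ne0$. Define $h_k$ by

$$\tilde h_k(\xi)=\tilde B(\xi-k\omega)/\Gamma(\alpha+1-i\xi).$$

This function is entire and has Gaussian decay in every horizontal strip. Hence $h_k$ and $h_k'$ decay faster than every exponential.

For a real trigonometric polynomial $P(v)=\sum P_ke^{ik\omega v}$, the real function $f_P=e^{-\alpha s}\sum P_kh_k$ satisfies

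$$\hat f_P(e^v)=e^{-(\alpha+1)v}B(v)P(v).$$

If $P\ge0$ and $P(0)=0$, then $f_P$ is a test whose transform vanishes at every $\rho^j$. In that case $L(1)I(f_P,1)=\int\hat f_P\,\tau^{\alpha+1}d\nu=0$. It remains to choose such a $P$ with $\partial_\gamma I(f_P,1)>0$.

We have $\partial_sL(e^{-s})=e^{\alpha s}U(s)$, where $U(s)=\sum_jH(jr-s)$ has Fourier coefficients $U_n=\Gamma(\alpha+1+in\omega)/r$. The function $Z(s)=U(s)\{\ell(s)-\alpha s\}$ is also $r$-periodic; let $Z_n$ be its Fourier coefficients. Then

$$L(1)\,\partial_\gamma I(f_P,1)=\sum P_kd_k,\qquad d_k=\int h_k(s)\{Z(s)+\alpha sU(s)\}\,ds .$$

Expanding in Fourier series,

$$\int h_kZ=\frac{rZ_{-k}}{\Gamma(\alpha+1-ik\omega)},\qquad \int h_k\,sU=i\sum_nU_n\tilde h_k'(-n\omega)=O(\log(2+|k|)). \tag{10}$$

For the last estimate, note that $U_n$ cancels the gamma function in the denominator of $\tilde h_k$. What remains is a convergent sum of values of $\tilde B'$ and one value of $\Gamma'/\Gamma$.

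Suppose $\sum P_kd_k\le0$ for every $P\ge0$ with $P(0)=0$. Take

$$P=(1-\cos\omega v)\{1-\cos(k\omega v+\vartheta)\},$$

and put $e_k=d_k-(d_{k-1}+d_{k+1})/2$. We obtain $e_0-\operatorname{Re}(e^{i\vartheta}e_k)\le0$ for all real $\vartheta$. So $e_k$ is bounded, and $d_k=O(1+k^2)$.

By (10) and Stirling's formula, $|Z_k|\le C(1+|k|)^Ce^{-\pi\omega|k|/2}$. Thus $Z$ extends holomorphically to $|\operatorname{Im}s|<\pi/2$, and $\ell=\alpha s+Z/U$ extends meromorphically. But $\ell'$ has a nonzero residue at a zero of $L$, which the derivative of a meromorphic function cannot have. This proves (b).

(c) Multiply $f$ by a smooth cutoff equal to 1 on $|s|\le\frac12\log j$ and to 0 on $|s|\ge\frac12\log j+1$. The negative part of the resulting transform is $O(j^{-K})$ for every $K$. It is also at most $Ce^{-\tau y_j}$, where $y_j=e^{-1}j^{-1/2}$.

Taking the geometric mean, it is at most $\varepsilon_je^{-\tau y_j/2}$, with $\varepsilon_j=O(j^{-K})$ for every $K$. Now add a nonnegative bump supported in $y_j/4\le y\le y_j/2$ whose integral in $y$ is $\varepsilon_j$. ∎

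**Proof of Theorem 1:** The first term of $S$ in Lemma 1 is a derivative along the level curves of $M$. We shall build a function $F$ from tests so that its integrals along these curves are negative, apart from an initial layer. We then choose $\phi$ so that this derivative cancels the variation of $F$ along the curves.

*Step 1: the marginal.* Let $Q=[-D,D]\times[-D_0,D_0]^{p-1}$, where $D>D_0$ and $[-D_0,D_0]^p$ contains the prescribed compact set. Write $x=(x_1,x')$. By Condition A we can choose a constant $u_0$, and then $D$, so that $u=\log g-u_0$ satisfies

$$u(0,x')>\alpha r+1,\qquad u(D,x')<0\qquad\text{on }Q .$$

For $x_1\ge0$ put $\varpi(x)=-\partial_{x_1}\min_{0\le v\le x_1}u(v,x')$, and put $\varpi=0$ for $x_1<0$. This function is bounded and nonnegative, and it vanishes where $u$ exceeds its running minimum. Hence

$$\int_{-D}^D\varpi(x)\,h(u(x))\,dx_1=\int h(v)\,dv \tag{11}$$

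for every bounded Borel function $h$ supported in $[0,\alpha r+1]$.

Define

$$\Lambda(s)=\log\int\tau^{m/2}\exp(-\tau e^{-s})\,\Pi(d\tau),\qquad t(x,s)=\log M(x,e^{-s})-u_0 .$$

Both are increasing bijections of $\mathbb R$ as functions of $s$. On $Q$ we have $g_\tau=g+O(\tau^{-1/2})$ and $\nabla g_\tau=O(1)$. Therefore, for large $s$ and uniformly on $Q$,

$$t=u(x)+\Lambda(s)+O(e^{-s/2}),\qquad \partial_st\asymp\Lambda'\asymp1,\qquad \partial_{x_1}t=O(1). \tag{12}$$

Moreover, for a smooth $r$-periodic function $q$,

$$\Lambda(s)=\text{const}+\ell(s)+b\log s+q(s)/s+O(s^{-2}). \tag{13}$$

In case (ii), $\Lambda-\ell$ is constant. In case (i), put $v_j=jr-s$. The terms of the series for $e^{\Lambda(s)}$ with $|v_j|>s/2$ are exponentially small relative to the sum. In the other terms, expanding $(1+j)^b=(s/r)^b\{1+(v_j+r)/s\}^b$ gives (13).

Put $t_j=\Lambda(jr)$, so that $t_{j+1}-t_j\to\alpha r$, and let $\psi_j(z)=\Lambda^{-1}(t_j+z)-jr$. For $|s|\le C\log j$, (13) gives

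$$\Lambda(jr+s)-t_j=\ell(s)+\frac{bs+q(s)-q(0)}{jr}+O(j^{-2}\log^2j).$$

Consequently, for $|z|\le C\log j$ and $|n-j|\le C\log j$,

$$\psi_j(z)-\psi(z)=O(j^{-1}\log j),\qquad \psi_n(z)-\psi_j(z)=O(j^{-2}\log^2j). \tag{14}$$

*Step 2: the amplitude.* Put $\lambda_*=a/\alpha$ if $a>0$ and $b=0$. Otherwise put $\lambda_*=0$; this occurs only in case (i). Put $b'=\min(b,3/2)$ if $a=0$, and $b'=3/2$ otherwise. Thus $b'>1$. For $T=t_{j_0}$, with $j_0$ large, define

$$\lambda(t)=\lambda_*+(2-\lambda_*)\min\{1,(2T/t)^{b'}\},\qquad \gamma(t)=1-\lambda(t),\qquad A(t)=\exp\Big(-\int_0^t\gamma\Big).$$

Then $|\gamma|\le1$, $|\lambda'|\le2\lambda/t$, and $\lambda\ge t^{-3/2}$ for $t\ge1$. Also $A(t)=e^t$ for $t\le2T$.

For fixed $T$ we have $A(t)\asymp e^{-(1-\lambda_*)t}$, because $b'>1$. Since $t=\alpha s+b\log s+O(1)$ and $\alpha=m/2+a+1$, it follows that

$$A(t)\,y^{-1-m/2}\asymp e^{\lambda_*t-as}s^{-b}\le C_T\,\lambda(t). \tag{15}$$

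Here the implied constants depend on $T$. In Steps 3 and 4 they do not.

*Step 3: the function $F$.* By Lemma 3(a), (b) and compactness, there are finitely many tests $f^{(n)}$ and a Lipschitz partition of unity $\chi_n$ on $[-1,1-\lambda_*]$ such that $f_\gamma=\sum_n\chi_n(\gamma)f^{(n)}$ satisfies

$$I(f_\gamma,\gamma)\le-c_0(1-\gamma),\qquad c_0>0. \tag{16}$$

When $\lambda_*=0$, we arrange that $f_\gamma=f^0$ for $\gamma$ in a neighborhood of 1. Using Lemma 3(c), put

$$F_j=\sum_n\chi_n(\gamma(t_j))\,f^{(n)}_{[j]} .$$

These are tests, with $|F_j|+|F_j'|\le C_Ke^{-K|s|}$ uniformly in $j$. On $Q$ define

$$F(x,s)=\varpi(x)\sum_{j\ge j_0}\mathbf 1\{0\le u(x)<t_{j+1}-t_j\}\,A(t_j+u(x))\,F_j(s-jr).$$

For each $x$ this is a nonnegative combination of translated tests, convergent in $L^1(dy)$. Hence

$$\int_0^\infty F(x,-\log y)\,e^{-\tau y}\,dy\ge0\qquad\text{for all }x\in Q,\ \tau>0. \tag{17}$$

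Let $F^*(x,t)$ denote $F$ in the coordinates $(x,t)$. Its $j$th term vanishes unless $|t-t_j|\le C\log j$. By (12) and the bound $A(v)\le A(t)e^{|t-v|}$,

$$|F^*|+|\partial_tF^*|\le CA(t),\qquad F^*=0\ \text{ for }t\le T-\sqrt T. \tag{18}$$

*Step 4: integrals along level curves.* Put $\bar F(x',t)=\int_{-D}^DF^*(x,t)\,dx_1$. We claim that, for large $T$,

$$\bar F(x',t)\le-\tfrac12c_0\,\lambda(t)A(t)\qquad\text{for }t\ge T+\sqrt T. \tag{19}$$

By (12), the argument $s-jr$ of $F_j$ equals $\psi_j(t-t_j-u(x))+O(e^{-ct})$. Define the index $n(v)$ by $t_{n(v)}\le v<t_{n(v)+1}$. Apply (11) to each term and substitute $z=t-t_j-u$. This gives

$$\bar F=\int_{|z|\le C\log t}A(t-z)\,F_{n(t-z)}\big(\psi_{n(t-z)}(z)\big)\,dz+O(e^{-ct}A(t)).$$

Write $j=n(t)$, $\gamma=\gamma(t)$ and $\lambda=\lambda(t)$. We make three replacements in this integral.

- We have $A(t-z)=A(t)e^{\gamma z}\{1+O(\lambda t^{-1}\log^2t)\}$.
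- We have $F_{n(t-z)}(s)=f_\gamma(s)+O(\lambda t^{-1}e^{-K|s|}\log t)+O(t^{-K})$ for every $K$.
- By (14), $\psi_{n(t-z)}(z)=\psi_j(z)+O(t^{-2}\log^2t)$.

The tests decay faster than every exponential, and $\lambda\ge t^{-3/2}$. Hence

$$\bar F/A(t)=\int_{|z|\le C\log t}e^{\gamma z}f_\gamma(\psi_j(z))\,dz+o(\lambda), \tag{20}$$

uniformly in $x'$ and in $t\ge T+\sqrt T$ as $T\to\infty$.

It remains to replace $\psi_j$ by $\psi$. By (14) the error is $o(1)$. This is $o(\lambda)$ whenever $\lambda$ is bounded below by a fixed constant.

In the remaining situation we are in case (i) and $f_\gamma=f^0$. Write $e^{\gamma z}=(e^{\gamma z}-e^z)+e^z$. By (14), the first part contributes an error $O(\lambda t^{-1}\log t)$. For the second part we have $I(f^0,1)=0$. Since $\Pi$ is carried by the grid, we also have the exact identity

$$\int_{\mathbb R}e^zf^0(\psi_j(z))\,dz=e^{-t_j}\rho^{-j}\int\hat f^0(\rho^{-j}\tau)\,\tau^{m/2+1}\,\Pi(d\tau)=0 .$$

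Restricting these two integrals to $|z|\le C\log t$ changes them by $O(t^{-K})$ for every $K$. Indeed, $\partial_se^{\Lambda(jr+s)-t_j}\le Ce^{C|s|}$ for all real $s$, uniformly in $j$, and the same bound holds for $\partial_se^{\ell(s)}$.

Thus the right side of (20) equals $I(f_\gamma,\gamma)+o(\lambda)$ in every case. Now (16) gives (19).

*Step 5: the dominating estimator.* For $\varepsilon>0$ and $x\in Q$ put

$$\Phi(x,t)=-\frac\varepsilon2\int_{-D}^{x_1}\Big\{F^*(v,x',t)-\frac{\bar F(x',t)}{2D}\Big\}\,dv,\qquad \phi(x,y)=\Phi\big(x,t(x,-\log y)\big).$$

Set $\phi=0$ outside $Q$. Since $\Phi$ vanishes at $x_1=\pm D$, the estimates (12), (15) and (18) show that $\phi$ satisfies the assumptions of Lemma 1.

The operator $\partial_{x_1}+(\partial_{x_1}M/N)\,\partial_y$ annihilates $t$. Therefore, on $Q$,

$$S=-\varepsilon F+\varepsilon\Psi,\qquad \Psi=\frac{\bar F}{2D}+\varepsilon^{-1}y^{-1-m/2}(\partial_st)^2(\partial_t\Phi)^2 .$$

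By (15) and (18), the last term is at most $\varepsilon C_T\lambda A$. Once $T$ is fixed, we may therefore choose $\varepsilon$ so small that

$$\Psi=0\quad(t\le T-\sqrt T),\qquad \Psi\le CA\quad(|t-T|\le\sqrt T),\qquad \Psi\le-c\lambda A\quad(t\ge T+\sqrt T),$$

where $c$ and $C$ do not depend on $T$.

Fix $x\in Q$. We have $y=\exp\{-t/\alpha+O(\log t)\}$ and $|dy/dt|\asymp y$, and $A=e^t$ for $t\le2T$. Thus

$$\int\Psi_+\,dy\le e^{(1-1/\alpha)T+O(\sqrt T)},\qquad \int_{2T-1\le t\le2T}(-\Psi)\,dy\ge e^{2(1-1/\alpha)T-O(\log T)} .$$

Since $\alpha>1$, we can fix $T$ so large that the second integral exceeds the first. The second integral also lies at smaller values of $y$, where $e^{-\tau y}$ is larger. Combining this with (17),

$$\int_0^\infty S(x,y)e^{-\tau y}\,dy\le-c\varepsilon\int_{t>2T}\lambda A\,e^{-\tau y}\,dy<0\qquad(x\in Q,\ \tau>0). \tag{21}$$

Outside $Q$ we have $S=0$. By Lemma 1, $\delta'$ has strictly smaller risk than $\delta_\Pi$ at every $(\theta,\tau)$.

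Finally, if $\lambda_*=a/\alpha>0$, then (15) gives $\lambda A\asymp y^{1+m/2}$. For $\tau\ge1$, the right side of (21) is then at most $-c\tau^{-2-m/2}$. Also $P(X\in Q)\ge c$ when $\theta\in[-D_0,D_0]^p$ and $\tau\ge1$. By Lemma 1, the gain in risk is at least $c/\tau$. ∎

**Proof of Remark 2:** Keep the function $\Lambda$ of the atomic prior (4). For $x\in Q$ and large $s$, the modification multiplies $M$ and $N$ by $1+O(e^{-s/2})$, and $\partial_{x_1}M/M$ remains bounded. So (12) still holds. The risk is finite by (9), because the modified prior is carried by $\tau\ge1$. The rest of the proof uses only (12) and properties of $\Lambda$. ∎

The admissibility proofs use the following form of Blyth's method.

**Lemma 4.** *Let $G_\varepsilon\ge G_0\ne0$ be finite measures. If $\Delta(\delta,G_\varepsilon)\to0$ as $\varepsilon\to0$, then $\delta$ is admissible.*

**Proof of Lemma 4:** Suppose $\delta'$ dominates $\delta$. The risk of $(\delta+\delta')/2$ is at most $R(\theta,\tau,\delta)-\frac14\tau E\|\delta-\delta'\|^2$. Hence

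$$\Delta(\delta,G_\varepsilon)\ge\tfrac14\int\tau E\|\delta-\delta'\|^2\,dG_0 .$$

The right side is positive, because the sampling distributions are mutually absolutely continuous. This is a contradiction. ∎

**Proof of Theorem 2:** The case $a\le0$ follows from Theorem 3, proved below. So let $a>0$.

Put $u=\alpha^{-1}\log g$ and $\eta=1/20$, and let $n$ be the integer with $n<\alpha\le n+1$. We describe a prior by its density with respect to $\tau^{-m/2-1}d\theta\,d\tau$. The given prior has density $k=(\tau e^u)^\alpha$.

We first construct complex priors whose marginals imitate the powers $M^{\beta/\alpha}$. We then superpose them to obtain finite positive priors.

*Step 1: imitating a power of $M$.* Let $\mathcal P$ be the ring of real polynomials in $\beta$ and in the derivatives of $u$ of order at least one. For $Q\in\mathcal P$ put

$$H_jQ=e^{-\beta u}\,\frac{\nabla^{2j}(e^{\beta u}Q)}{2^jj!}\in\mathcal P,$$

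where $\nabla^2$ is the Laplacian. Write $[\beta]_l=(\beta-1)\cdots(\beta-l)$, with $[\beta]_0=1$. For $l\le n$ let $E_l=(H_l1)|_{\beta=\alpha}/[\alpha]_l$.

Define $P_l\in\mathcal P$ by an identity of formal power series in $y$, and then define $Q_0=1,Q_1,\dots,Q_n\in\mathcal P$ recursively:

$$\Big(\sum_{l\le n}E_ly^l\Big)^{\beta/\alpha}=\sum_{l\ge0}P_ly^l,\qquad \sum_{j=0}^lH_{l-j}Q_j=[\beta]_lP_l\quad(l\le n).$$

At $\beta=\alpha$ we have $P_l=E_l$. By induction, $Q_1,\dots,Q_n$ therefore vanish at $\beta=\alpha$.

For $\operatorname{Re}\beta=\alpha+\eta$, let $M_\beta$ and $N_\beta$ be the functions associated with the complex density

$$k_\beta=\mathbf 1\{\tau\ge1\}\,(\tau e^u)^\beta\sum_{j\le n}Q_j\tau^{-j}.$$

Put $D_\beta=\nabla M_\beta-N_\beta\nabla M/N$. We claim that

$$\iint\frac{\|D_\beta\|^2}{N_0}\,y^{m/2-1}\,dx\,dy\le C(1+|\beta|)^C. \tag{22}$$

*Step 2: proof of (22).* By Condition C, each $e^{\beta u}Q_j$ is a Schwartz function whose seminorms are bounded by polynomials in $|\beta|$. Write $\lesssim$ for an inequality up to a factor $C\langle x\rangle^C(1+|\beta|)^C$.

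For $\tau\ge1$, Taylor's formula for the heat semigroup gives

$$\Big|\varphi_\tau*k_\beta-e^{\beta u}\sum_{l\le n}[\beta]_lP_l\,\tau^{\beta-l}\Big|\lesssim\tau^{\alpha+\eta-n-1}\le\tau^\eta ,$$

and the same bound holds for the gradient in $x$. Put

$$S_\beta=\Gamma(\beta)\,e^{\beta u}y^{-\beta}\sum_{l\le n}P_ly^l .$$

Integrating in $\tau$ and using $[\beta]_l\Gamma(\beta-l)=\Gamma(\beta)$, we obtain, for $y\le1$,

$$\|\nabla M_\beta-\nabla S_\beta\|+y\,|N_\beta+\partial_yS_\beta|\lesssim y^{-\eta}. \tag{23}$$

The same bound holds with $M,N,S_\alpha$ in place of $M_\beta,N_\beta,S_\beta$.

Put $z=g(x)y^{-\alpha}$. Then

$$\|\nabla S_\beta\|+y|\partial_yS_\beta|\lesssim zy^{-\eta},\qquad \|\nabla S_\alpha\|+y|\partial_yS_\alpha|\lesssim z .$$

Up to relative order $y^n$, the function $S_\beta$ is a constant times the formal power $S_\alpha^{\beta/\alpha}$. So the first $n+1$ coefficients of their Jacobian vanish, and

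$$\|\nabla S_\beta\,\partial_yS_\alpha-\nabla S_\alpha\,\partial_yS_\beta\|\lesssim z^2y^{n-\eta}\lesssim zy^{-1-\eta}.$$

With (23), this yields

$$N\|D_\beta\|\lesssim(z+1)\,y^{-1-2\eta}\qquad(y\le1). \tag{24}$$

Condition C implies $g\ge g(x)/e$ on a ball about $x$ of radius $c\langle x\rangle^{-C}$. Hence $g(x)\lesssim g_\tau(x)$ for $\tau\ge1$, and so $z/y\lesssim N$. If $z\ge1$, (24) gives $\|D_\beta\|\lesssim y^{-2\eta}$.

If $z\le1$, then (23) gives $\|\nabla M_\beta\|+\|\nabla M\|\lesssim y^{-\eta}$. Also $|k_\beta|\le C(1+|\beta|)^C\tau^\eta k$, because the factor $g^{\eta/\alpha}$ absorbs the polynomial growth of $Q_j$. Splitting the integral for $N_\beta$ at $\tau=y^{-2}$ and using (8),

$$|N_\beta|\lesssim y^{-2\eta}N+1\lesssim y^{-2\eta}N .$$

In both cases, therefore,

$$\|D_\beta\|\lesssim y^{-3\eta}\qquad(y\le1). \tag{25}$$

A cruder bound supplies decay. For $\tau\ge1$, convolution with $\varphi_\tau$ preserves rapid decrease, uniformly in $\tau$. Together with $\|\nabla M\|\le Cy^{-\alpha}$ and (8), this gives, for every $K$ and all $y>0$,

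$$\|D_\beta\|\le C_K(1+|\beta|)^C\langle x\rangle^{-K}(1+y^{-C})\,e^{-y/3}, \tag{26}$$

where $C$ does not depend on $K$. For $y\le1$, take a weighted geometric mean of (25) and (26), with a small weight on (26). For every $K$ and all $y>0$ we obtain

$$\|D_\beta\|\le C_K(1+|\beta|)^C\langle x\rangle^{-K}y^{-4\eta}e^{-y/4}.$$

Since $8\eta<m/2$, this bound and (8) prove (22).

*Step 3: finite positive priors.* Let $h(v)=1/(1+v^\alpha)$. Mellin inversion gives

$$1-h(v)=\int_{\operatorname{Re}\beta=\alpha+\eta}v^{\beta-\alpha}\mu(d\beta),\qquad \mu(d\beta)=\frac{d\beta}{2i\alpha\sin\{\pi(\beta-\alpha)/\alpha\}} .$$

The density of $\mu$ decays exponentially. Let $G_\varepsilon$ have density

$$k^\varepsilon=k-\int\varepsilon^{\beta-\alpha}k_\beta\,\mu(d\beta).$$

For $\tau<1$ this equals $k$. For $\tau\ge1$, with $v=\varepsilon\tau e^u$,

$$k^\varepsilon=k\Big\{h(v)+\sum_{j=1}^n\tau^{-j}\,Q_j\big|_{\beta=\alpha+v\partial_v}\,h(v)\Big\}.$$

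Here we used the fact that these operators annihilate constants, since $Q_j$ vanishes at $\beta=\alpha$.

For $l\ge1$ we have $|(v\partial_v)^lh|\le C_l\,vh$. So the sum over $j$ is bounded in absolute value by

$$C\tau^{-1}\langle\theta\rangle^Cvh=C\varepsilon\langle\theta\rangle^Cg^{1/\alpha}h\le C\varepsilon h .$$

For small $\varepsilon$ and $\tau\ge1$, it follows that

$$0\le k^\varepsilon\le2kh\le2\varepsilon^{-\alpha}v^{1/4}.$$

Since $g^{1/(4\alpha)}$ is integrable and $m/2>1/4$, the positive measure $G_\varepsilon$ is finite. It dominates the restriction of $G$ to $\tau<1$, so $N_{G_\varepsilon}\ge N_0$.

By (1) and linearity,

$$(\delta_\Pi-\delta_{G_\varepsilon})\,N_{G_\varepsilon}=\int\varepsilon^{\beta-\alpha}D_\beta\,\mu(d\beta).$$

Now (2), (22) and Minkowski's inequality give $\Delta(\delta_\Pi,G_\varepsilon)\le C\varepsilon^{2\eta}$. Lemma 4 completes the proof. ∎

**Proof of Theorem 3:** For $0<\varepsilon\le1$ put

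$$\xi=\log(1+\tau),\qquad h(\xi)=\{2(1+\xi)^{-\varepsilon}-1\}_+,\qquad G_\varepsilon=h^2G .$$

These measures are finite, and they increase to $G$ as $\varepsilon\downarrow0$.

Use the notation of (9), and write $\|\cdot\|_q$ for the $L^q$ norm under $\mathbb E$. Then

$$\delta_{G_\varepsilon}=x+\mathbb E[V_\tau h^2]/\mathbb Eh^2,\qquad N_{G_\varepsilon}=N\,\mathbb Eh^2 .$$

For any $\hat h$ depending only on the data, the Cauchy–Schwarz and Hölder inequalities give

$$\|\delta_\Pi-\delta_{G_\varepsilon}\|^2N_{G_\varepsilon}=\frac{N\,\big\|\mathbb E[(V_\tau-\mathbb EV_\tau)(h-\mathbb Eh)(h+\mathbb Eh)]\big\|^2}{\mathbb Eh^2}\le64N\,\|V_\tau\|_{9/4}^2\,\|h-\hat h\|_{18}^2 . \tag{27}$$

Take $\hat h=h(\hat\xi)$ with $\hat\xi=\log(1+1/y)$, and put $Z=1+|\log(\tau y)|$. Since $|\xi-\hat\xi|\le Z-1$,

$$|h-\hat h|\le2\varepsilon(1+\hat\xi)^{-1-\varepsilon}Z^3,\qquad (1+\hat\xi)^{-2-2\varepsilon}\le Z^4(1+\xi)^{-2-2\varepsilon}.$$

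Let $w(\tau)=\{\tau(1+\tau)\}^{-1/2}$ and $\hat w=w(1/y)$. The inequality $A^{8/9}B^{1/9}\le A+B$ shows that (27) is at most

$$C\varepsilon^2N\,\mathbb E\Big[(1+\xi)^{-2-2\varepsilon}Z^4\,\hat w^2\big\{\|V_\tau/\hat w\|^{9/4}+Z^{54}\big\}\Big]. \tag{28}$$

Insert (28) in (2) and integrate first over the data for fixed $\tau$. Then $X$ has density $g_\tau$, and $\tau Y$ is an independent gamma variable of shape $m/2$. We have

$$V_\tau=E[\theta-X\mid X,\tau]=\tau^{-1}E[\nabla\log g(\theta)\mid X,\tau].$$

By Jensen's inequality and Condition B, $E\|V_\tau\|^3\le C\min(\tau^{-3/2},\tau^{-3})\le Cw(\tau)^3$.

The ratio $\hat w/w(\tau)$ lies between 1 and $\tau Y$. The only negative power of $\tau Y$ that occurs is $(\tau Y)^{-1/4}$, and it is integrable against every power of $Z$. Since $\tau w(\tau)^2=1/(1+\tau)$, we obtain

$$\Delta(\delta_\Pi,G_\varepsilon)\le C\varepsilon^2\int(1+\xi)^{-2-2\varepsilon}\,\frac{\Pi(d\tau)}{1+\tau}\le C\varepsilon .$$

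The last step is an integration by parts using (7). Lemma 4 applies. ∎

**Proof of Corollaries 1–3:** The prior (4) satisfies (7) if $a<0$, or if $a=0$ and $b\le1$. Theorem 1(i) covers all other values. This proves Corollary 1.

A density bounded by $C\tau^a$ with $-1<a\le0$ satisfies (7). For $a>0$, apply Theorem 2 and Theorem 1(ii) with $\omega$ large. This proves Corollary 2.

If $d\le2$, finiteness of $\int\Pi(d\tau)/\{\tau\log^d(e+\tau)\}$ implies (7). If $d>2$, take $g$ normal and use the prior of Remark 2 with $a=0$ and $1<b<d-1$. It is finite on bounded sets. It satisfies the modified conditions (3), because $\sum_{j\ge1}j^{b-d}<\infty$. Its generalized Bayes estimator is inadmissible. This proves Corollary 3. ∎

## REFERENCES

[1] Berger, J. O. (1985) *Statistical Decision Theory and Bayesian Analysis*, 2nd edition. Springer, New York.

[2] Blyth, C. R. (1951) On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* 22, 22–42.

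[3] Brown, L. D. (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42, 855–903.

[4] Brown, L. D. (1988) The differential inequality of a statistical estimation problem. *Statistical Decision Theory and Related Topics IV* 1, 299–324. Springer, New York.

[5] Brown, L. D. and Han, X. Optimal estimation of multidimensional normal means with an unknown variance. Manuscript.

[6] Brown, L. D. and Hwang, J. T. (1982) A unified admissibility proof. *Statistical Decision Theory and Related Topics III* 1, 205–230. Academic Press, New York.

[7] Eaton, M. L. (1992) A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Annals of Statistics* 20, 1147–1179.

[8] Efron, B. and Morris, C. (1976) Families of minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics* 4, 11–21.

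[9] James, W. and Stein, C. (1961) Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability* 1, 361–379.

[10] Lukacs, E. (1970) *Characteristic Functions*, 2nd edition. Griffin, London.

[11] Maruyama, Y. and Strawderman, W. E. (2017) A sharp boundary for SURE-based admissibility for the normal means problem under unknown scale. *Journal of Multivariate Analysis* 162. arXiv:1609.03241.

[12] Maruyama, Y. and Strawderman, W. E. (2020) Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale. *Annals of Statistics* 48. arXiv:1710.02794.

[13] Maruyama, Y. and Strawderman, W. E. (2021) Admissible estimators of a multivariate normal mean vector when the scale is unknown. *Biometrika* 108. arXiv:2003.08571.

[14] Maruyama, Y. and Strawderman, W. E. (2023) On admissible estimation of a mean vector when the scale is unknown. *Bernoulli* 29. arXiv:2102.12079.

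[15] Shao, P. Y.-S. and Strawderman, W. E. (1994) Improving on the James–Stein positive-part estimator. *Annals of Statistics* 22, 1517–1538.

[16] Stein, C. (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

[17] Widder, D. V. (1941) *The Laplace Transform*. Princeton University Press.
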